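# Convergence of Nash equilibria without multi-epiconvergence

Claude

*Autonomous unpublished manuscript*

**Abstract** Gürkan and Pang proved that limits of Nash equilibria are Nash equilibria when the players' costs multi-epiconverge. We improve this theorem in two ways. First, for games on metric spaces, we give a strictly weaker condition that is necessary and sufficient for the conclusion to hold under all continuously convergent perturbations. Second, we determine when it is enough that each player's cost converge locally uniformly in her own strategy, with the rivals' strategies held fixed. We answer this for every class of continuous games defined by a closed convex cone of Jacobians that is invariant under changes of units. Here the limit game is assumed continuous, and convergence is required on an open box containing the strategy sets. The answer consists of three algebraic conditions on the cone. For such classes of convex games, it says that pointwise convergence suffices exactly when the class permits no unrestricted one-way influence of one player on another.

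**Keywords** Nash equilibrium · Epiconvergence · Nikaido–Isoda function · Monotone, potential and supermodular games

## 1 Introduction

Epiconvergence is the standard tool for passing to the limit in a minimization problem [6,16]. In a game, each player's problem depends on the rivals' strategies, and these move along with the approximation. Gürkan and Pang [8] handled this difficulty by *multi-epiconvergence*, which requires each player's cost to epiconverge along every convergent sequence of rival strategies. Their main theorem, [8, Theorem 1], states that limits of Nash equilibria are then Nash equilibria. As they report, Escobar obtained the same result independently. They also considered the weaker *diagonal* epiconvergence, in which the rivals are held fixed, and showed that it suffices under an additional equicontinuity assumption.

Other sufficient conditions are due to Cavazzuti and Pacchiarotti [4], Morgan and Raucci [13], Morgan and Scalzo [14], and Bagh [3]. Jofré and Wets [10] and Diem and Khanh [7] use variational convergence of bifunctions. Hintermüller and Stengl [9] introduce a generalized Γ-convergence, and Cotrina, Fierro and López [5] treat generalized games through a perturbed maximum theorem. To our knowledge, this literature leaves two questions unanswered. What is the weakest condition that can replace multi-epiconvergence? And for which games can the rivals simply be held fixed?

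We answer the first question, among conditions that are preserved by continuously convergent perturbations, in Theorem 1. Multi-epiconvergence and lopsided convergence of the Nikaido–Isoda functions are conditions of this kind, and ours is strictly weaker than both. Conditions that additive perturbations do not preserve, such as ordinal ones, lie outside this comparison.

Most of the paper concerns the second question. Monotone, potential, zero-sum and supermodular games are all described by convex cones of Jacobian matrices, and these cones do not depend on the units in which strategies are measured. Theorem 2 decides, for *every* such cone, whether locally uniform convergence with fixed rivals forces limits of equilibria to be equilibria. The games and their limit are assumed continuous on an open box, but no convexity, differentiability or equicontinuity is assumed. For convex classes the hypothesis reduces to pointwise convergence (Corollary 1). Theorem 3 combines this analysis with multi-epiconvergence.

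Some special cases of the sufficiency part of Theorem 2 follow from classical results on monotone maps [1,16] and on saddle functions [2], [15, Sect. 35]. Our proof covers arbitrary mixtures of pairwise restrictions, including one-sided ones. It borrows two old devices: Osgood's use of Baire category to obtain uniform bounds, and Pólya's sandwich argument for monotone functions.

## 2 Convergence of Nash equilibria: the exact condition

There are $N$ players. In this section the strategy sets $X^\nu$ are metric spaces, $X=\prod_\nu X^\nu$, and a game is a tuple $\theta=(\theta_\nu)$ of costs $\theta_\nu:X\to\mathbb R\cup\{+\infty\}$. Infinite values allow for moving and coupled constraints. A point $x$ is an *$\varepsilon$-equilibrium* if, for every $\nu$, the cost $\theta_\nu(x)$ is finite and
$$\theta_\nu(x)\le\theta_\nu(y,x^{-\nu})+\varepsilon\qquad\forall y\in X^\nu .$$
Nash equilibria correspond to $\varepsilon=0$. The approximating games are denoted by $\theta_k=(\theta_{\nu,k})$. Sequences of points may be indexed by any infinite set of integers $k$.

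A *perturbation* consists of real-valued functions $g_{\nu,k}$ and $g_\nu$ on $X$ such that $g_{\nu,k}(x^k)\to g_\nu(x)$ whenever $x^k\to x$.

**Definition** The games $\theta_k$ approximate $\theta$ *stably* on $X$ if, for every perturbation and all $\varepsilon_k\to0$, every limit of $\varepsilon_k$-equilibria of $\theta_k+g_k$ is a Nash equilibrium of $\theta+g$.

Given $x^k\to x$ with all $\theta_{\nu,k}(x^k)$ finite, put
$$d_{\nu,k}(y)=\theta_{\nu,k}(y,x^{-\nu,k})-\theta_{\nu,k}(x^k),\qquad y\in X^\nu .$$

**Definition** Such a sequence is *settled* if, for every $\nu$ and every convergent sequence $y^k\to y$ in $X^\nu$,
$$\liminf_k d_{\nu,k}(y^k)>-\infty,\qquad\text{and}\qquad \liminf_k d_{\nu,k}(y^k)\ge0\ \text{ if }y=x^\nu .$$

Thus, in the limit, no player gains from a vanishingly small move. Our condition concerns only such sequences, and only differences of costs.

**(R)** For every settled sequence $x^k\to x$ and every $\nu$, the cost $\theta_\nu(x)$ is finite, and each $y\in X^\nu$ is the limit of a sequence $y^k$ with
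$$\limsup_k d_{\nu,k}(y^k)\le\theta_\nu(y,x^{-\nu})-\theta_\nu(x).$$

The necessity proof below follows the classical idea of recovering an epi-limit from perturbed minimization problems [6]. It uses one consequence of Michael's selection theorem [11]. If $h:Y\to\mathbb R\cup\{+\infty\}$ is lower semicontinuous on a metric space, then there is a continuous real function $m\le h$, and any real values not exceeding $h$ may be prescribed for $m$ at finitely many points.

**Theorem 1** *The following statements are equivalent.*

(a) *Condition (R) holds.*

(b) *The games $\theta_k$ approximate $\theta$ stably on $X$.*

(c) *For every perturbation in which $g_{\nu,k}$ and $g_\nu$ depend only on $x^\nu$, every limit of Nash equilibria of $\theta_k+g_k$ is a Nash equilibrium of $\theta+g$.*

*Proof* (a) ⇒ (b). Let $x^k\to x$ be $\varepsilon_k$-equilibria of $\theta_k+g_k$. For every $y^k\to y$ in $X^\nu$, the equilibrium inequality gives
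$$\liminf_k d_{\nu,k}(y^k)\ge g_\nu(x)-g_\nu(y,x^{-\nu}).$$
Hence $x^k$ is settled. Taking the sequence $y^k$ supplied by (R) shows that $x$ is a Nash equilibrium of $\theta+g$.

(b) ⇒ (c) is immediate.

(c) ⇒ (a). Suppose that (R) fails along a settled sequence $x^k\to x$. Then either some $\theta_\mu(x)$ is infinite, or all are finite and, for some $\mu$ and $y\in X^\mu$, no suitable sequence $y^k$ exists.

In the second case, $\beta=\theta_\mu(y,x^{-\mu})-\theta_\mu(x)$ is finite. Moreover $y\ne x^\mu$, since otherwise $y^k=x^{\mu,k}$ would be suitable. By a diagonal argument, there is $r_0>0$ with $\limsup_k\inf_{B(y,r_0)}d_{\mu,k}>\beta$. We pass to a subsequence, which is still settled, along which these infima are at least some real $\gamma>\beta$.

In either case, consider the lower epi-limits
$$h_\nu(z)=\sup_{r>0}\,\liminf_k\,\inf_{B(z,r)}d_{\nu,k}=\min_{z^k\to z}\,\liminf_k d_{\nu,k}(z^k).$$
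They are lower semicontinuous. Since $x^k$ is settled, $h_\nu>-\infty$ and $h_\nu(x^\nu)\ge0$. In the second case we also have $h_\mu(y)\ge\gamma$. Choose continuous functions $m_\nu\le h_\nu$ with $m_\nu(x^\nu)=0$ and, in the second case, $m_\mu(y)=\gamma$. On $X^\nu$ define
$$g_\nu=-m_\nu,\qquad g_{\nu,k}=-\min\{m_\nu-m_\nu(x^{\nu,k}),\ d_{\nu,k}\},$$
and put $g_{\nu,k}=g_\nu$ for indices outside the subsequence.

If $z^k\to z$, then $\liminf_k d_{\nu,k}(z^k)\ge m_\nu(z)$, so $g_{\nu,k}(z^k)\to g_\nu(z)$. We have therefore defined a perturbation. The function $d_{\nu,k}+g_{\nu,k}$ is nonnegative and vanishes at $x^{\nu,k}$, so $x^k$ is a Nash equilibrium of $\theta_k+g_k$. But $x$ is not a Nash equilibrium of $\theta+g$: either a cost is infinite, or player $\mu$ gains $\gamma-\beta>0$ by moving to $y$. □

Let the costs be real-valued. Multi-epiconvergence provides, for every $x^k\to x$ and $y\in X^\nu$, a sequence $y^k\to y$ with
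$$\limsup_k\theta_{\nu,k}(y^k,x^{-\nu,k})\le\theta_\nu(y,x^{-\nu}),\qquad \liminf_k\theta_{\nu,k}(x^k)\ge\theta_\nu(x).$$
Subtracting gives (R), so Theorem 1 contains [8, Theorem 1].

Next, for weights $w_\nu>0$, define the Nikaido–Isoda function
$$\phi^w(x,y)=\sum_\nu w_\nu\big[\theta_\nu(x)-\theta_\nu(y^\nu,x^{-\nu})\big],$$
and define $\phi^w_k$ likewise. Consider the following weighted half of lopsided convergence.

**(N)** For all $x^k\to x$ and $y$ in $X$, there is $y^k\to y$ with $\liminf_k\phi^w_k(x^k,y^k)\ge\phi^w(x,y)$.

Perturbations preserve (N), and an $\varepsilon_k$-equilibrium satisfies $\phi_k^w(x^k,\cdot)\le\varepsilon_k\sum_\nu w_\nu$. Hence (N) implies stable approximation, and therefore (R). The next example shows that (R) implies neither multi-epiconvergence nor (N).

*Example 1* On $[-1,1]^2$ let
$$\theta_{1,k}=x_1\sin kx_2,\qquad\theta_{2,k}=(\sin kx_2-x_1)^4,\qquad\theta_1=x_1^2/2,\qquad\theta_2=0 .$$
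For any sequence $x^k$, each $y\in[-1,1]$ is a limit of points $y^k$ with $\sin ky^k=x_1^k$. This gives the inequality in (R) for player 2. It also shows that a settled sequence satisfies $\sin kx_2^k\to x_1$. Then $d_{1,k}(y)\to(y-x_1)x_1\le y^2/2-x_1^2/2$, so (R) holds. The equilibria $(0,j\pi/k)$ accumulate at every equilibrium of $\theta$.

Since $\sin kx_2$ takes both values $\pm1$ near every point, no subsequence multi-epiconverges to a finite limit. This remains so after functions of the rival's strategy are added to the costs. Condition (N) fails for every $w$. Indeed, take $x_1^k=0$ and $\sin kx_2^k=y_1=\eta$ with $\eta>0$ small. Then
$$\limsup_k\phi_k^w(x^k,y^k)\le-w_1\eta^2+w_2\eta^4<-w_1\eta^2/2=\phi^w(x,y).$$
□

## 3 The diagonal approach

From now on, $\Omega\subseteq\mathbb R^n$ is a product of nonempty open intervals, possibly all of $\mathbb R^n$. The coordinates are divided among the players, and $\nu(i)$ denotes the owner of $x_i$. The *Jacobian* of a smooth game is the matrix with entries $A_{ij}=\partial_j\partial_i\theta_{\nu(i)}$. Its diagonal blocks, one for each player, are symmetric. A change of units replaces $A$ by $DAD$, where $D$ is a positive diagonal matrix.

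**Definition** An *admissible cone* is a closed convex cone $K$ of $n\times n$ matrices with symmetric diagonal blocks, such that $DKD=K$ for all positive diagonal $D$. Its dual is $K^*=\{B:\sum_{i,j} B_{ij}A_{ij}\ge0\ \forall A\in K\}$. The class $\mathcal G(K)$ consists of the continuous real-valued games on $\Omega$ such that, in the sense of distributions,
$$\sum_{i,j}B_{ij}\,\partial_i\partial_j\theta_{\nu(i)}\ge0\qquad\forall B\in K^*.$$

By the bipolar theorem, a smooth game belongs to $\mathcal G(K)$ exactly when its Jacobian lies in $K$ at every point.

**Definition** The games $\theta_k$ converge *diagonally* to $\theta$ on $\Omega$ if, for every $\nu$ and every fixed $x^{-\nu}$, the functions $\theta_{\nu,k}(\cdot,x^{-\nu})$ converge locally uniformly to $\theta_\nu(\cdot,x^{-\nu})$.

Let $E_{ij}$ denote the matrix units, and let $L=K\cap(-K)$. Call coordinate $i$ *free* if $E_{ii}\in L$, and *signed* otherwise. For coordinates $i,j$ of different players, put
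$$L_{ij}=\{(b,c)\in\mathbb R^2:\ bE_{ij}+cE_{ji}\in L\}.$$
Our first condition excludes unrestricted one-way influence.

**(K1)** $E_{ij}\notin L$ whenever $\nu(i)\ne\nu(j)$.

Under (K1), the subspace $L_{ij}$ is either $\{0\}$ or the line through $(1,\lambda_{ij})$ for some $\lambda_{ij}\neq0$. In the latter case we call $i$ and $j$ *linked*. The other two conditions concern links.

**(K2)** There are weights $w_\nu>0$ such that $w_{\nu(i)}+\lambda_{ij}w_{\nu(j)}=0$ whenever $i$ and $j$ are linked and both free.

**(K3)** If $l,m,p$ belong to three different players and are pairwise linked, and $l,m$ are free, then $\lambda_{lm}\lambda_{mp}\lambda_{pl}\ne1$.

Theorem 2 will show that diagonal convergence suffices in $\mathcal G(K)$ precisely when (K1)–(K3) hold. We begin by extracting inequalities that involve at most two coordinates. For continuous functions, a distributional inequality involving only some of the coordinates holds for every fixed value of the others. We use this fact without further comment.

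**Lemma 1** *Let $K$ be admissible and $\theta\in\mathcal G(K)$. The constants below depend only on $K$.*

(a) *For each signed $i$ there is $\sigma_i=\pm1$ such that $u_i=\sigma_i\theta_{\nu(i)}$ is convex in $x_i$.*

(b) *Under (K1), there are $a>0$, $s_{ij}=\pm1$ and $c_{ij}\in\mathbb R$ such that, for all signed $i\ne j$,*
$$(at\,\partial_i+s_{ij}\partial_j)\partial_iu_i+(c_{ij}\partial_i+at^{-1}\partial_j)\partial_ju_j\ge0\qquad\forall t>0.\tag{1}$$

(c) *Suppose that $\nu(i)\ne\nu(j)$ and that $i$ or $j$ is free. Then $\partial_i\partial_j(B_{ij}\theta_{\nu(i)}+B_{ji}\theta_{\nu(j)})\ge0$ for all $B\in K^*$, and the vectors $(B_{ij},B_{ji})$ span $L_{ij}^\perp$.*

*Proof* We have $L=(K^*)^\perp$, and $K^*$ is closed and invariant under $B\mapsto DBD$. Let all but one or two diagonal entries of $D$ tend to zero. For $B\in K^*$, $i\neq j$ and $t>0$, this gives $B_{ii}E_{ii}\in K^*$ and
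$$tB_{ii}E_{ii}+B_{ij}E_{ij}+B_{ji}E_{ji}+t^{-1}B_{jj}E_{jj}\in K^*.\tag{2}$$

If $i$ is signed, some $B\in K^*$ has $B_{ii}\neq0$. This proves (a).

For (b), choose $B\in K^*$ with $|B_{ij}|=1$. Such a matrix exists by (K1) if $\nu(i)\neq\nu(j)$; otherwise take $B=E_{ij}-E_{ji}$. Then (2) and (a) give (1) with $s_{ij}=\sigma_iB_{ij}$, $c_{ij}=\sigma_jB_{ji}$ and any sufficiently large $a$.

For (c), suppose that $j$ is free. Then $B_{jj}=0$, and we let $t\downarrow0$ in (2). The last assertion follows from $L=(K^*)^\perp$. □

### 3.1 Pointwise versus continuous convergence

This subsection treats the signed coordinates. Fix the constants in (1). A *system* on an open box $Q\subseteq\mathbb R^m$ is a tuple $(u_1,\dots,u_m)$ of continuous functions such that each $u_i$ is convex in $x_i$ and (1) holds for all $i\ne j$. For given $i$ and $\ell>0$, consider the secant slope
$$G(x)=\big[u_i(x+\ell e_i)-u_i(x)\big]/\ell .$$
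The next lemma compares such slopes at different points without using any bound on $u_i$.

**Lemma 2** *Let $u$ be a system, let $j\ne i$, and let $u_j$ be $M$-Lipschitz in $x_j$ on an open box $P\subseteq Q$. Let $t>0$, $\tau\ge0$ and $\xi=at\,e_i+s_{ij}e_j$. If $x$, $x+\tau\xi$ and their translates by $\ell e_i$ lie in $P$, then*
$$G(x+\tau\xi)\ge G(x)-2M\left(\frac at+\frac{|c_{ij}-s_{ij}a^2|\,\tau}{\ell}\right).\tag{3}$$

*Proof* By mollification we may assume that $u$ is smooth. Put
$$H(x)=\frac1\ell\int_0^\ell\partial_ju_j(x+re_i)\,dr .$$
Then $|H|\le M$ and $|\partial_iH|\le2M/\ell$. Average (1) over the same segment and substitute $\partial_j=s_{ij}(\partial_\xi-at\,\partial_i)$ in its second term. The result is
$$\partial_\xi G+(c_{ij}-s_{ij}a^2)\,\partial_iH+s_{ij}at^{-1}\partial_\xi H\ge0 .$$
Integration from $x$ to $x+\tau\xi$ gives (3). □

We use two facts about finite convex functions on an open convex set [15, Theorems 10.6 and 10.8]. A pointwise bounded family is equi-Lipschitz on compact subsets, and pointwise convergence to a finite limit is locally uniform.

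**Proposition 1** *Let systems $(u_{i,k})_{i=1}^m$ converge pointwise on $Q$ to continuous functions $(u_i)_{i=1}^m$. Fix $i$ and write $x=(r,z)$ with $r=x_i$. If $(p^k,z^k)\to(p,z)$ and $(q^k,z^k)\to(q,z)$ in $Q$, then*
$$u_{i,k}(q^k,z^k)-u_{i,k}(p^k,z^k)\to u_i(q,z)-u_i(p,z).$$

*Proof* We first prove the following claim by induction on $m$: for every $i$ and every compact box in $Q$, the functions $u_{i,k}$ are Lipschitz in $x_i$ on that box, uniformly in $k$. For $m=1$ this follows from convexity.

Let $m\ge2$, and write the compact box as $C_i\times C'$. Choose a compact box $C''$ with $C'\subset\operatorname{int}C''$ and $C_i\times C''\subset Q$. For each integer $M$, let $Z_M$ be the set of $r$ such that $u_{j,k}(r,\cdot)$ is $M$-Lipschitz in $x_j$ on $C''$, for all $j\ne i$ and all $k$. These sets are relatively closed. By the induction hypothesis, applied on each slice $x_i=r$, they cover the $i$th side of $Q$. Baire's theorem yields an open interval $I$, to the right of $C_i$, that is contained in some $Z_M$.

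Choose $[r,r+2\ell]\subset I$. Choose $t>0$ so that $at$ times the sum of the side lengths of $C'$ is at most $\ell$. Let $z^+$ be the vertex of $C'$ in the direction $(s_{ij})_{j\ne i}$. Starting at $(r,z)$ with $z\in C'$, move successively in the directions $at\,e_i+s_{ij}e_j$, $j\ne i$, until $z$ has become $z^+$. The path ends at a point $(r',z^+)$ with $r'\in[r,r+\ell]$. Lemma 2, with $P=I\times\operatorname{int}C''$, gives
$$G_k(r,z)\le G_k(r',z^+)+C_0,$$
where $C_0$ does not depend on $k$ or $z$. The right side is bounded, because the convex functions $u_{i,k}(\cdot,z^+)$ converge pointwise. By convexity, $G_k(r,z)$ is an upper bound for every slope of $u_{i,k}(\cdot,z)$ on $C_i$.

For the lower bound, take $I$ to the left of $C_i$, choose $[r-\ell,r+\ell]\subset I$, and follow the same directions backwards to the opposite vertex of $C'$. This proves the claim.

Now fix $p<q$, put $\ell=q-p$, and let $z^k\to z$. Let $M$ be a common constant from the claim on a neighborhood of $[p,q]\times\{z\}$. Near $(p,z)$, the function $G_k$ is $(2M/\ell)$-Lipschitz in $x_i$. Apply (3) with $t=\tau^{-1/2}$, so that $x_i$ is displaced by $a\sqrt\tau$. For $z'$ near $z$ and small $\tau>0$, we obtain
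$$G_k(p,z'+\tau s_{ij}e_j)\ge G_k(p,z')-C_1\sqrt\tau ,$$
with $C_1$ independent of $k$, $z'$ and $\tau$.

Put $s=(s_{ij})_{j\ne i}$ and fix a small $h>0$. For large $k$, one can pass from $z-hs$ to $z^k$, and then to $z+hs$, by such coordinate steps, each of length at most $2h$. Therefore
$$G_k(p,z-hs)-C_2\sqrt h\le G_k(p,z^k)\le G_k(p,z+hs)+C_2\sqrt h .$$
Let $k\to\infty$ and then $h\downarrow0$. Since $u_i$ is continuous, $G_k(p,z^k)\to G(p,z)$.

As $p<q$ were arbitrary, the convex functions $u_{i,k}(\cdot,z^k)-u_{i,k}(p,z^k)$ converge pointwise to $u_i(\cdot,z)-u_i(p,z)$. The convergence is then locally uniform, which proves the proposition. □

### 3.2 Mixed differences

We now include the free coordinates. Fix a sequence $x^k\to\bar x$ in $\Omega$, and define
$$\delta_if=f|_{x_i=x_i^k}-f|_{x_i=\bar x_i},\qquad \delta_S=\prod_{i\in S}\delta_i .$$
We write $\Delta_i$ for a difference in $x_i$ between two values that do not depend on $k$. For every set $T$ of coordinates,
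$$f|_{x_T=x_T^k}=\sum_{S\subseteq T}(\delta_Sf)|_{x_{T\setminus S}=\bar x_{T\setminus S}}.\tag{4}$$

For $S\subseteq R$, a *difference of type $(R,S)$* is a functional $D_k=\delta_S\prod_{i\in R\setminus S}\Delta_i$ in which the coordinates outside $R$ are given values independent of $k$. We use the following terms.

- A player is *present* if she owns a coordinate in $R$.
- A player is *active* if she owns a free coordinate in $S$.
- Two players are *tied* if $S$ contains a linked pair of free coordinates, one from each player.
- The type is *exceptional* if exactly two players are present and they are tied.

**Proposition 2** *Let $K$ be admissible and satisfy (K1)–(K3). Let $\theta_k\in\mathcal G(K)$ converge diagonally to a continuous game $\theta$. Let $D_k$ have type $(R,S)$ with $S\ne\emptyset$, and put $v_\nu=D_k\theta_{\nu,k}$.*

(a) *If the type is not exceptional, then $v_\nu\to0$ for every present player $\nu$.*

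(b) *If it is exceptional, with players $\nu$ and $\mu$ present, then $w_\nu v_\nu+w_\mu v_\mu\to0$.*

*Proof* We use induction on $|S|$, assuming the result for all types whose second set is nonempty and smaller than $S$. The key step is the relation
$$\operatorname{dist}\big((v_{\nu(i)},v_{\nu(j)}),\,L_{ij}\big)\to0 .\tag{5}$$
We claim that it holds for coordinates $i,j\in R$ of different players in each of two situations:

1. Their owners are not tied, at least one of $i,j$ is in $S$, and at least one of them is free.
2. They form a linked pair of free coordinates in $S$.

By Lemma 1(c), it suffices to prove $D_kf_k\to0$ for $f_k=B_{ij}\theta_{\nu(i),k}+B_{ji}\theta_{\nu(j),k}$ with $B\in K^*$. Expand all factors of $D_k$ except those in $i$ and $j$. Then $D_kf_k$ is a finite signed sum of double differences of functions $\tilde f_k(x_i,x_j)$, taken over a rectangle that converges to a segment or a point. Each $\tilde f_k$ is obtained from $f_k$ by setting $x_T=x_T^k$ for some $T\subseteq S\setminus\{i,j\}$ and giving constant values to the remaining coordinates.

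Consider first a *fixed* rectangle. By (4), the double difference of $\tilde f_k$ over it is a sum of differences of $f_k$ of types $(S'\cup\{i,j\},S')$, where $S'\subseteq T$. The terms with $S'\ne\emptyset$ tend to zero by the induction hypothesis. Indeed, in situation 1 none of these types is exceptional. In situation 2, condition (K2) makes $(B_{ij},B_{ji})$ a multiple of $(w_{\nu(i)},w_{\nu(j)})$.

Hence, on each fixed rectangle, the double difference of $\tilde f_k$ converges to that of a continuous function. By Lemma 1(c), these double differences are nonnegative and increase with the rectangle. Enclosing the moving rectangle in an arbitrarily thin fixed one proves (5).

Two consequences will be used. First, by (K1), if (5) holds and one of its two components tends to zero, then so does the other. Second,
$$w_\nu v_\nu+w_\mu v_\mu\to0\quad\text{for any two active players }\nu,\mu.\tag{6}$$
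If $\nu$ and $\mu$ are tied, this follows from situation 2 and (K2). If they are not, choose free coordinates $l,m\in S$ owned by them. Then $L_{lm}=\{0\}$, and situation 1 gives $v_\nu\to0$ and $v_\mu\to0$. In particular, (b) holds.

We turn to (a). Suppose first that $S$ contains no free coordinate. For each signed $i\in R$, the quantity $v_{\nu(i)}$ is a signed sum of increments in $x_i$, taken with the free coordinates fixed. By Lemma 1 and Proposition 1, each increment converges to the corresponding increment of $\theta_{\nu(i)}$ at the limit points. These limits cancel because $S\neq\emptyset$, so $v_{\nu(i)}\to0$. In particular $v_{\nu(p)}\to0$ for $p\in S$. Every remaining present player owns a free $i\in R$, and (5) for the pair $(i,p)$ finishes this case.

Now let $l\in S$ be free and put $\nu=\nu(l)$. Every other present player is related to $\nu$ by an instance of (5): by situation 2 if they are tied, and otherwise by situation 1 with the coordinate $l$. It is therefore enough to prove $v_\nu\to0$.

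*One active player.* If $\nu$ owns all of $S$, then $v_\nu\to0$ by diagonal convergence. Otherwise $S$ contains a signed coordinate $p$ of another player $\pi$. Expand all factors of $D_k$ except $\delta_p$. Then $v_\pi$ is a signed sum of terms $\delta_p\tilde\theta_k$, where $\tilde\theta_k(x_p)$ is obtained from $\theta_{\pi,k}$ by setting $x_T=x_T^k$ for some $T\subseteq S\setminus\{p\}$ and fixing the remaining coordinates.

There are no ties. By (4) and the induction hypothesis, $\tilde\theta_k-\tilde\theta_k(\bar x_p)$ therefore converges pointwise to a finite function. By Lemma 1(a), these functions are all convex or all concave, so the convergence is locally uniform and $\delta_p\tilde\theta_k\to0$. Thus $v_\pi\to0$, and (5) for $(l,p)$ gives $v_\nu\to0$.

*Two active players, $\nu$ and $\mu$.* If they are not tied, we have already seen that $v_\nu\to0$. Otherwise we may assume that they are tied through $l$ and $m$. Since the type is not exceptional, a third player $\pi$ owns some $p\in R$. She is not active, so (5) holds for all three pairs $(l,m)$, $(m,p)$ and $(p,l)$. If $L_{mp}$ or $L_{pl}$ is $\{0\}$, then $v_\nu\to0$. Otherwise
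$$v_\mu-\lambda_{lm}v_\nu\to0,\qquad v_\pi-\lambda_{mp}v_\mu\to0,\qquad v_\nu-\lambda_{pl}v_\pi\to0 .$$
Hence $(1-\lambda_{lm}\lambda_{mp}\lambda_{pl})v_\nu\to0$, and (K3) applies.

*At least three active players.* Apply (6) to the three pairs formed from $\nu$ and two other active players. Adding the two relations that contain $\nu$ and subtracting the third gives $v_\nu\to0$. □

## 4 The classification

We can now decide, for every admissible cone, whether the rivals may be held fixed.

**Theorem 2** *For an admissible cone $K$, the following statements are equivalent.*

(a) *Conditions (K1)–(K3) hold.*

(b) *There are weights $w_\nu>0$ such that, whenever $\theta_k\in\mathcal G(K)$ converges diagonally on $\Omega$ to a continuous game $\theta$,*
$$\phi_k^w(x^k,y)\to\phi^w(\bar x,y)\qquad\text{for all }y\in\Omega\text{ and all }x^k\to\bar x\text{ in }\Omega .$$

(c) *Every sequence as in (b) approximates its limit stably on every product $X=\prod_\nu X^\nu\subseteq\Omega$.*

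(d) *Whenever $C^\infty$ games in $\mathcal G(K)$ converge diagonally on $\Omega$ to a game with affine costs, and $X=\prod_\nu X^\nu\subset\Omega$ is compact and convex, every limit of their Nash equilibria on $X$ is a Nash equilibrium of the limit game.*

*Proof* (a) ⇒ (b). Take $w$ from (K2). By (4), the quantity $\theta_{\nu,k}(x^k)-\theta_{\nu,k}(\bar x^\nu,x^{-\nu,k})$ is the sum of $\delta_S\theta_{\nu,k}$ over all $S$ that contain a coordinate of $\nu$, the coordinates outside $S$ being fixed at $\bar x$. Hence
$$\sum_\nu w_\nu\big[\theta_{\nu,k}(x^k)-\theta_{\nu,k}(\bar x^\nu,x^{-\nu,k})\big]=\sum_{S\ne\emptyset}\ \sum_{\nu\in\nu(S)}w_\nu\,\delta_S\theta_{\nu,k}.$$
This tends to zero by Proposition 2 with $R=S$.

Next, write $\theta_{\nu,k}(\bar x^\nu,x^{-\nu,k})-\theta_{\nu,k}(y^\nu,x^{-\nu,k})$ as a telescoping sum of differences $\Delta_i$ in the coordinates of $\nu$. Expand by (4) in the rivals' coordinates. The resulting types $(S\cup\{i\},S)$ are not exceptional, since $\nu$ is present but not active. Thus only the terms with $S=\emptyset$ contribute in the limit, and their sum tends to $\theta_\nu(\bar x)-\theta_\nu(y^\nu,\bar x^{-\nu})$. The two limits together prove (b).

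(b) ⇒ (c). Condition (N) holds with $y^k=y$.

(c) ⇒ (d) is immediate.

(d) ⇒ (a). After a translation and a dilation, we may assume that $[-1,1]^n\subset\Omega$. Let $b:\mathbb R\to[0,1]$ be smooth and supported in $[1,3]$, with $b(2)=1$. Put $b_k(t)=b(kt)$ for $k\ge3$. For each fixed $t$, we have $b_k(t)=0$ for all large $k$. We regard a game as a map into $\mathbb R^N$, whose unit vectors are $\mathbf e_\nu$.

Suppose that (K1) fails, or that (K1) holds and (K3) fails. Choose a coordinate $p$ with owner $\pi$, a set $T$ and a vector $v$ as follows.

- If $E_{pl}\in L$ with $\nu(l)\ne\pi$, take $T=\{l\}$ and $v=\mathbf e_\pi$.
- If $l,m,p$ violate (K3), take $T=\{l,m\}$ and $v=\mathbf e_\pi+\lambda_{pl}\mathbf e_{\nu(l)}+\lambda_{pl}\lambda_{lm}\mathbf e_{\nu(m)}$.

Define
$$\theta_k(x)=x_p\,\mathbf e_\pi+2(1-x_p)\Big(\prod_{i\in T}b_k(x_i)\Big)v .$$
In the first case, the Jacobian is a multiple of $E_{pl}$. In the second, it is a linear combination of $E_{ll}$, $E_{mm}$ and the three matrices $E_{ij}+\lambda_{ij}E_{ji}$ of the triangle, because $\lambda_{lm}\lambda_{mp}\lambda_{pl}=1$. In both cases it lies in $L$.

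Every player with $v_\nu\neq0$ has a rival who owns a coordinate in $T$. Hence $\theta_k$ converges diagonally to $x_p\mathbf e_\pi$. On $X=[-1,1]^n$, consider the point with $x_p=1$, with $x_i=2/k$ for $i\in T$, and with all other coordinates zero. It is a Nash equilibrium: player $\pi$ faces the cost $2-x_p$, and every other player faces the cost zero. Its limit has $x_p=1$, which does not minimize $x_p$. So (d) fails.

Finally, suppose that (K1) holds and (K2) fails. Let $V\subseteq\mathbb R^N$ be spanned by the vectors $\mathbf e_{\nu(i)}+\lambda_{ij}\mathbf e_{\nu(j)}$, where $(i,j)$ ranges over the linked pairs of free coordinates. No strictly positive vector is orthogonal to $V$. By Stiemke's alternative [18], $V$ then contains a nonzero vector
$$v=\sum_{(i,j)}\gamma_{ij}(\mathbf e_{\nu(i)}+\lambda_{ij}\mathbf e_{\nu(j)})\le0 .$$
Scale it so that $v_\pi=-2$ for some $\pi$. This player owns a free coordinate $p$. Define
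$$\theta_k(x)=\big[x_p-(x_p-2/k)\,b_k(x_p)\big]\mathbf e_\pi+\sum_{(i,j)}\gamma_{ij}\,b_k(x_i)b_k(x_j)\,(\mathbf e_{\nu(i)}+\lambda_{ij}\mathbf e_{\nu(j)}).$$
Again the Jacobian lies in $L$, and $\theta_k$ converges diagonally to $x_p\mathbf e_\pi$.

Take $X^\nu=\{(t,\dots,t):|t|\le1\}$, and let every player choose $t=2/k$. A player $\nu\ne\pi$ faces the cost $v_\nu b_k(t)$, which is minimal at $2/k$. For player $\pi$, the cost at $t$ exceeds the cost at $2/k$ by
$$(1-b_k(t))(2+t-2/k)\ge0 .$$
So these points are Nash equilibria. They converge to $0$, which is not an equilibrium of the limit game. □

For finite convex functions on an open convex set with a finite limit, pointwise convergence, locally uniform convergence and epiconvergence coincide; see [15, Theorem 10.8] and [16, Theorem 7.17]. The classification of convex classes is therefore especially simple.

**Corollary 1** *Let $K$ be admissible, and let the diagonal blocks of all its matrices be positive semidefinite. Then (K1) is necessary and sufficient for the following property: whenever games in $\mathcal G(K)$ converge pointwise on $\Omega$ (equivalently, epiconverge diagonally on $\Omega$) to a continuous game, every limit of their Nash equilibria on a closed product $X\subseteq\Omega$ is a Nash equilibrium of the limit game.*

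*Proof* Each cost is convex in its owner's strategy, so pointwise convergence is the same as diagonal convergence. No coordinate is free, so (K2) and (K3) are vacuous. Apply Theorem 2. □

By comparison, the convex result [8, Corollary 1] requires convergence along every convergent sequence of rival strategies.

*Remark 1* Two of the standing assumptions of Theorem 2 cannot be dropped. In both examples below there are two players and $X=[-1,1]^2$.

For continuity of the limit, let $H$ be smooth and nondecreasing, with $H=0$ on $(-\infty,0]$ and $H=1$ on $[1,\infty)$. Take $\theta_{1,k}=x_1(1-2H(kx_2))$ and $\theta_{2,k}=0$. The Jacobians lie on the ray through $-E_{12}$, which satisfies (K1)–(K3). Yet the equilibria $(1,1/k)$ converge to a point that is not an equilibrium of the diagonal limit.

For invariance under changes of units, consider the cone $\{A:A_{11}=A_{21}=0,\ |A_{12}|\le A_{22}\}$, for which $L=\{0\}$. Take $\theta_{1,k}=x_1+2(1-x_1)b_k(x_2)$ and $\theta_{2,k}=\Theta(kx_2)/k$, where $\Theta''=2|b'|$ and $\Theta'(2)=0$. The Jacobians lie in this cone, and the diagonal limit is continuous. Again the equilibria $(1,2/k)$ converge to a point that is not an equilibrium. □

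### 4.1 Combining multi-epiconvergence with fixed rivals

When no free coordinate is linked, locally uniform convergence in a player's own strategy can be relaxed, and the structure is needed for only one summand of the costs.

**Theorem 3** *Let $K$ be admissible and satisfy (K1), and suppose that no free coordinate is linked to any coordinate. Let $\psi_k\in\mathcal G(K)$ converge pointwise on $\Omega$ to a continuous game. On a product $X\subseteq\Omega$, let $f_k$ and $\theta$ be arbitrary real-valued games, and put $\theta_k=f_k+\psi_k$. Suppose that, for every $\nu$ and every $x^{-\nu,k}\to x^{-\nu}$ in $X^{-\nu}$, the functions*
$$F_k=f_{\nu,k}(\cdot,x^{-\nu,k})+\psi_{\nu,k}(\cdot,x^{-\nu})$$
*epiconverge to $\theta_\nu(\cdot,x^{-\nu})$ on $X^\nu$. Then $\theta_k$ approximates $\theta$ stably on $X$.*

*Proof* We first check that Proposition 2(a) holds for $\psi_k$ whenever at least two players are present. There are no ties. The proof of (5) uses only pointwise convergence and the induction hypothesis for types with at least two players present. If $S$ contains no free coordinate, the argument is unchanged. If $l\in S$ is free, apply (5) to $l$ and each $p\in R$ owned by another player. Since $L_{lp}=\{0\}$, the components of all present players tend to zero.

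Now fix $x^k\to x$ in $X$ and a player $\nu$. Put
$$r_k(y)=\psi_{\nu,k}(y,x^{-\nu,k})-\psi_{\nu,k}(y,x^{-\nu}),$$
and let $y^k\to y$ in $X^\nu$. Use (4) for the sequence $(y^k,x^{-\nu,k})$. The quantity $r_k(y^k)-r_k(y)$ is a sum of differences of types $(S,S)$, where $S$ contains a coordinate of $\nu$ and a coordinate of a rival. The quantity $r_k(y)-r_k(x^\nu)$ is a sum of differences of types $(S\cup\{i\},S)$, where $\nu(i)=\nu$ and $S$ is a nonempty set of rivals' coordinates. All these differences tend to zero.

Hence $r_k(y^k)-r_k(x^\nu)\to0$ for every convergent sequence $y^k$, including $x^{\nu,k}$. It follows that
$$d_{\nu,k}(y^k)=F_k(y^k)-F_k(x^{\nu,k})+o(1).$$
Epiconvergence of $F_k$ now gives (R), and Theorem 1 applies. □

For $\psi_k=0$ the hypothesis is multi-epiconvergence, and we recover [8, Theorem 1]. For $f_k=0$ it is diagonal epiconvergence together with pointwise convergence to a continuous game, and the equicontinuity assumed in [8, Theorem 2] is no longer needed.

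## 5 Some classes of games

We illustrate Theorem 2 for $N\ge2$. Throughout, $i$ and $j$ denote coordinates of different players, and the limit game is continuous on $\Omega$.

*Convex games.* The class of all convex games violates (K1), so pointwise convergence does not suffice there. Monotone games [17] and convex weighted potential games [12] satisfy (K1). So does any class of convex games defined by one inequality
$$\alpha_{ij}A_{ij}+\alpha_{ji}A_{ji}\ge-C\sqrt{A_{ii}A_{jj}},\qquad\alpha_{ij}\alpha_{ji}\ne0,\quad C\ge0,$$
for each pair $\{i,j\}$. The coefficients of different pairs may be unrelated, and such games need be neither monotone nor potential.

*Complements and substitutes.* Suppose that each $A_{ij}$ has a prescribed sign, as in supermodular games [19]. Then (K1) holds and there are no links. Theorems 2 and 3 both apply, without convexity.

*Nonconvex games with reciprocal effects.* For the class defined only by $A_{ij}+A_{ji}\ge0$, all $\lambda_{ij}$ equal $-1$, so (K1)–(K3) hold. This class contains the two-person zero-sum games. For the class of all potential games, $\lambda_{ij}=1$ and (K2) fails. If all players but one are required to have convex costs, then diagonal convergence suffices for potential games.

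*The role of (K3).* For three players with scalar strategies, consider the class defined by
$$A_{12}=-A_{21},\qquad A_{23}=-A_{32},\qquad A_{13}=A_{31},\qquad A_{33}\ge0 .$$
It describes teammates 1 and 3 playing against player 2. Conditions (K1) and (K2) hold, but $\lambda_{12}\lambda_{23}\lambda_{31}=1$. Diagonal convergence thus suffices for the two-player class formed by any two of these players, but not for all three together.

For nonconvex classes, the classification concerns locally uniform convergence in each player's own strategy. If this is weakened to diagonal epiconvergence together with pointwise convergence, Theorem 3 gives a sufficient condition on the cone, but we have not determined the exact one.
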